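# The Price of Locality in Online Min-Max Load Balancing with Balanced Optima

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online min-max load balancing when messages, of unrestricted size, travel one hop per round in a communication graph. The workers must split a unit workload exactly in every round, and they pay the largest local cost. We assume that the costs are strictly increasing and $L$-Lipschitz, possibly non-convex, and equal at each round's optimal split. On every connected graph of diameter $D$, we give a deterministic algorithm with dynamic regret $O(L\sqrt D\log^{3/2}(2D)\,(1+P_T))$, where $P_T$ is the Euclidean path length of the optimal splits. On the same graph, every algorithm can be forced to incur $\Omega(L\sqrt D\,P_T)$ over sufficiently long horizons. The answer changes if all slopes lie in $[L/\kappa,L]$ for a fixed $\kappa>1$. The best horizon-independent coefficient of $LP_T$ is then bounded on tori of any fixed dimension at least three, and it is $\exp(\Theta(\sqrt{\log N}))$ on the two-dimensional torus with $N$ workers.**

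## I. Introduction

A synchronous parallel computation advances at the pace of its slowest worker. Wang and Liang [1] modeled this as online min-max load balancing: in each round, $N$ workers divide a workload, learn their cost functions, and pay the maximum cost. They sought a distributed algorithm that is always feasible, needs no convexity, and has small dynamic regret when the optimal split moves slowly.

Two obstacles remain. First, the regret bound for their algorithm, DOLBIE, is at least $LT\sqrt{N-1}/2$ over $T$ rounds, even if the optimum never moves. Second, DOLBIE needs a master or all-to-all communication, so that the straggler is known everywhere after each round.

The second obstacle is the essential one. With all-to-all communication, the workers could exchange their cost functions and play the previous optimum, for regret $L(1+P_T)$. On a graph of diameter $D$, the same idea uses an optimum that is $D$ rounds old and gives $LD(1+P_T)$. To do better, workers must act before they know who the straggler is or what the optimal cost was, and their loads must still sum to one.

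We call the best horizon-independent coefficient of $LP_T$ the *price of locality*. All our results assume strictly increasing $L$-Lipschitz costs that are equal at each round's optimum, and they place no limit on message size. Our contributions are as follows:

- **General costs.** On every connected graph, the price is between $\Omega(\sqrt D)$ and $O(\sqrt D\log^{3/2}(2D))$. The upper bound is attained by assisting every worker who might have been the straggler, and withdrawing the assistance once news of a slower worker arrives.
- **Comparable slopes.** Suppose that all slopes lie in $[L/\kappa,L]$ for a fixed $\kappa$. Let $V(r)$ be the size of the smallest ball of radius $r$. On every connected graph, the price equals $\max_{r<D}(r+1)/\sqrt{V(r)}$ up to a factor $\exp(O(\sqrt{\log 2D}))$. It is bounded when $V(r)\ge cr^d$ for all $r<D$, with fixed $c>0$ and $d>2$.
- **A critical dimension.** The factor $\exp(O(\sqrt{\log 2D}))$ cannot be removed. On the two-dimensional torus, the price is $O(\log^2N)$ for equal slopes, but $\exp(\Theta(\sqrt{\log N}))$ for every fixed $\kappa>1$.

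The table gives the resulting prices on tori of fixed dimension, where $\tilde\Theta$ hides logarithmic factors.

| Dimension | No lower bound on slopes | Fixed $\kappa\in(1,\infty)$ |
|---|---|---|
| $1$ | $\tilde\Theta(N^{1/2})$ | $\tilde\Theta(N^{1/2})$ |
| $2$ | $\tilde\Theta(N^{1/4})$ | $\exp(\Theta(\sqrt{\log N}))$ |
| $d\ge3$ | $\tilde\Theta(N^{1/(2d)})$ | $\Theta(1)$ |

Section II reviews earlier work, and Section III formulates the problem. Section IV describes the algorithms, which Section V analyzes. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

### A. Online Min-Max Optimization

Our objective, feedback model and regret measure [3] are those of [1]. Its predecessor [2] treats decreasing costs, and its bound is also linear in $T$. Bansal and Coester [4] study competitive allocation of a divisible resource with monotone costs and movement costs. Paes Leme et al. [5] track a drifting scalar from binary feedback. These works do not model multi-hop communication delay.

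### B. Optimization over Networks

Decentralized online convex optimization bounds the regret for a sum of convex losses in terms of a spectral gap [6], [7]. Doan and Olshevsky [8] study static convex resource allocation over changing graphs. These results do not cover a maximum of changing non-convex costs.

### C. Limits of Local Balancing

The closest conceptual precedent is Bamieh et al. [9]. They show that local linear consensus under white noise has a deviation of bounded variance on tori of dimension at least three, and logarithmic variance in dimension two. Dynamic averaging of random arrivals is likewise controlled by effective resistance [10], [11]. Our costs are adversarial and nonlinear, and our lower bounds apply to all algorithms.

We use several standard ideas: hierarchical clustering [12], indistinguishability in the LOCAL model [13], and a step size proportional to an estimated optimality gap, as in Polyak's method [14].

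## III. Motivation and Problem Formulation

### A. Example: Batch Size Tuning on a Mesh

In the batch size application of [1], the latency of a worker is affine in its batch size. The slope reflects its processing speed, and the intercept is its communication time. Suppose that a worker sees the latencies around it rise together. If the rise affects the whole system, the optimal split has not changed. If it is confined to a region, that region should give up work. The worker cannot tell these cases apart until it hears from outside the region.

### B. General Problem Formulation

The workers $\mathcal N=\{1,\dots,N\}$, $N\ge2$, are the vertices of a known connected graph $G$ with diameter $D$. Let $B(i,r)$ be the ball of radius $r$ around $i$, and define

$$V(r)=\min_i|B(i,r)|,\qquad \Gamma=\max_{0\le r<D}\frac{r+1}{\sqrt{V(r)}}.$$

Connectivity gives $V(r)\ge r+1$ for $r\le D$, so $1\le\Gamma\le\sqrt D$.

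In round $t$, worker $i$ chooses a load $x_{i,t}$. It then learns its continuous, strictly increasing cost function $f_{i,t}:[0,1]\to\mathbb R$ and exchanges messages with its neighbors. Thus $x_{i,t}$ may depend on $f_{j,s}$ only if $s<t$ and $j\in B(i,t-s)$. Shared randomness is allowed. In every round we require

$$\sum_i x_{i,t}=1,\qquad x_{i,t}\ge0 .$$

The local cost is $l_{i,t}=f_{i,t}(x_{i,t})$, and the global cost is $\max_i l_{i,t}$. Let $z_t$ be an optimal split in round $t$, and let $\lambda_t$ be its global cost. The dynamic regret and the path length are

$$\mathrm{Reg}_T=\sum_{t=1}^T r_t,\quad r_t=\max_i l_{i,t}-\lambda_t\ge0,\qquad P_T=\sum_{t=2}^T\|z_t-z_{t-1}\| .$$

All norms are Euclidean. For $s\le0$ we set $f_{i,s}(x)=Lx$, so that $z_s$ is uniform and $\|z_1-z_0\|\le1$. We write $\operatorname{avg}_C$ for an average over $C\subseteq\mathcal N$.

## IV. Load Balancing with Multi-Scale Assistance

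### A. Clusters and Time Scales

Let $R_0=0$ and $R_1=1$. For $k\ge1$, let $R_{k+1}$ be a multiple of $R_k$ with $R_{k+1}\ge8R_k$. Let $m$ be the first index with $R_m\ge D$. Put $V_k=V(R_k)$ and $T_k=32R_k$.

We use nested partitions $\mathcal P_0,\dots,\mathcal P_m$ of $\mathcal N$, where $\mathcal P_0$ consists of singletons and $\mathcal P_m=\{\mathcal N\}$. Each cluster in $\mathcal P_k$ has at least $V_k$ members, at mutual distance at most $8R_k$.

To build $\mathcal P_k$ for $0<k<m$, take a maximal set of centers at mutual distance greater than $3R_k$. A cluster of $\mathcal P_{k-1}$ has diameter at most $R_k$, so it meets at most one ball of radius $R_k$ around a center. If it meets one, assign it to that center. Otherwise, assign it to a center within $3R_k$ of one of its members. Each merged cluster contains the ball of radius $R_k$ around its center and lies within distance $4R_k$ of that center, as required.

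Let $C_k(i)$ be the cluster of $\mathcal P_k$ containing $i$. One member of each cluster acts as its *head*.

For a round $t$, set $\tau_0=t$, and let $\tau_k$ be the largest multiple of $T_k$ not exceeding $\tau_{k-1}-T_k$. Level $k$ will use data only up to round $\tau_k$. Since $\tau_{k-1}-\tau_k<2T_k$, we have

$$t-\tau_1<64,\qquad t-\tau_k<3T_k\quad(k\ge1). \tag{1}$$

### B. Algorithm Design

*1) **General Costs:*** Take $R_k=8^{k-1}$. Time is divided into phases of $H=T_m$ rounds. The phase beginning in round $nH+1$ uses the old optimum $y=z_{(n-1)H}$ as its reference. Within a phase, we renumber the rounds $1,\dots,H$.

Each worker first forms a cautious guess of $\lambda_t$. For a cluster $C$ with parent $C^+$ on the next level, define

$$\mu_{C,s}=\operatorname{avg}_{j\in C}f_{j,s}(y_j),\qquad \phi_C(t)=\max_{1\le s\le t}|\mu_{C,s}-\mu_{C^+,s}|,$$

with $\phi_C(t)=0$ for $t\le0$. The guess of worker $i$ is

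$$g_{i,t}=\max\Big\{f_{i,t}(0),\ f_{i,t}(y_i)-\sum_{k=0}^{m-1}\phi_{C_k(i)}(t-T_{k+1})\Big\}. \tag{2}$$

Let $j(C,s)$ be the member of $C$ with the largest $l_{j,s}$, with ties broken by index. Its estimated excess cost is

$$\eta_{C,s}=\Big(\max_{j\in C}l_{j,s}-\max_{j\in C}g_{j,s}\Big)_+ . \tag{3}$$

> **Algorithm 1: Assistance to presumed stragglers (round $t$ of a phase)**
>
> **Input:** Lipschitz constant $L$ and step size $\gamma=1/(1536m)$.
>
> 1. Set $x\leftarrow y$.
> 2. For $k=m-1,\dots,1$, go through the rounds $s$ with $\max\{\tau_{k+1},0\}<s\le\tau_k$ in increasing order. For each such $s$ and each $C\in\mathcal P_k$, remove $\min\{x_j,\gamma\eta_{C,s}/L\}$ from worker $j=j(C,s)$. Then split the removed load equally among all members of $C$.
> 3. Play $x_t=x$. Each worker reports $l_{i,t}$, $g_{i,t}$ and $f_{i,t}(y_i)$ to its heads.

We call Step 2 the *replay* for round $t$. A recent round is replayed in small clusters, so many local stragglers are assisted. As that round ages, it is replayed in larger clusters, and most of them lose their assistance. The true straggler never does. Each operation preserves feasibility.

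*2) **Comparable Slopes:*** When slopes are comparable, a good estimate of $\lambda_s$ gives every worker a good estimate of $z_{i,s}$. The second algorithm refreshes such estimates from the top level down. It uses no phases.

> **Algorithm 2: Assistance from estimated optima (round $t$)**
>
> 1. Set $q^m=w^m=z_{\tau_m}$.
> 2. For $k=m-1,\dots,1$, let $q^k_i$ be the point of $[0,1]$ at which $f_{i,\tau_k}$ is closest to $\operatorname{avg}_{j\in C_k(i)}f_{j,\tau_k}(q_j^{k+1})$. Set $w_i^k=\min\{w_i^{k+1},q_i^k\}$.
> 3. Play $x_{i,t}=w_i^1+\sum_{k=1}^{m-1}\operatorname{avg}_{C_k(i)}(w^{k+1}-w^k)$.

All terms in Step 3 are nonnegative, and their sum over $i$ telescopes to one.

### C. Computation and Communication Complexity

In both algorithms, the stage at level $k$ depends on $t$ only through $\tau_k$. It is therefore executed once every $T_k$ rounds, starting in round $\tau_k$. It needs at most two round trips to the head, which take at most $32R_k=T_k$ rounds. Its output is thus available by round $\tau_{k-1}$, when it is needed. Similarly, the terms in (2) and the optima $y$ and $z_{\tau_m}$ arrive in time. Both algorithms therefore respect the one-hop constraint.

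Whole cost functions are collected only to compute one optimum every $T_m$ rounds. Apart from this, each worker originates $O(m)$ scalars per round, and the system performs $O(mN)$ arithmetic operations, function evaluations and inversions per round on average. Here $m=O(\log 2D)$. Neither algorithm knows $T$ or $P_T$.

## V. Dynamic Regret Analysis

We make two assumptions. The first has a parameter $\kappa\in[1,\infty]$.

**Assumption 1 (Slopes).** *Each $f_{i,t}$ is strictly increasing, with all difference quotients in $[L/\kappa,L]$. For $\kappa=\infty$, there is no positive lower bound.*

**Assumption 2 (Balanced optimum).** *In each round, some feasible split makes all local costs equal.*

By strict monotonicity, that split is the unique optimum, so $f_{i,t}(z_{i,t})=\lambda_t$ for all $i$. Assumption 2 holds whenever the optimal cost exceeds every fixed overhead $f_{i,t}(0)$.

Let $\mathcal R_\kappa(T,P)$ be the minimax expected regret over instances satisfying both assumptions with $P_T\le P$. The price of locality is

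$$\rho_\kappa(G)=\sup_{T\ge1,\,P\ge1}\frac{\mathcal R_\kappa(T,P)}{LP}.$$

In the proofs we scale the costs so that $L=1$.

**Theorem 1.** *Under Assumptions 1 and 2 with $\kappa=\infty$, on every connected graph and for every $T$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le K L\sqrt D\,\log^{3/2}(2D)\,(1+P_T),$$

*where $K$ is an absolute constant.*

*Proof.* Complete the last phase by repeating the costs of round $T$. Fix a phase and use its local numbering. In this proof only, $z_0$ denotes $y$, and $r_s=0$ for $s\le0$. Define

$$a_i(t)=\sum_{s=1}^t|z_{i,s}-z_{i,s-1}|,\qquad a_i=a_i(H).$$

We will prove that $\|r\|=O(m^{3/2})\|a\|$, where $r=(r_1,\dots,r_H)$. Since $V_0=1$ and $V_k\ge R_k$ for $k<m$,

$$T_{k+1}\le256V_k\quad(0\le k<m),\qquad H\le256N. \tag{4}$$

The first lemma shows that the guesses may remain too low for a long time, but are rarely much too high.

**Lemma 1.** *There are nonnegative vectors $\alpha\in\mathbb R^N$ and $\nu\in\mathbb R^H$, with $\alpha\ge a$, $\|\alpha\|\le3m\|a\|$ and $\|\nu\|\le48m\|a\|$, such that for all $i$ and $t$,*

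$$\lambda_t-\min\{z_{i,t},\alpha_i\}\le g_{i,t}\le\lambda_t+\nu_t .$$

***Proof of Lemma* 1.** We have $|f_{i,t}(y_i)-\lambda_t|\le|y_i-z_{i,t}|\le a_i$. Hence $|\mu_{C,t}-\lambda_t|\le\operatorname{avg}_Ca$ and

$$\phi_C(H)\le\operatorname{avg}_Ca+\operatorname{avg}_{C^+}a .$$

Averaging over a partition does not increase the norm. Thus the vector $\Phi_k=(\phi_{C_k(i)}(H))_{i\in\mathcal N}$ has norm at most $2\|a\|$.

Put $\alpha=a+\sum_{k<m}\Phi_k$. The second term in (2) is at least $\lambda_t-\alpha_i$, and the first is at least $\lambda_t-z_{i,t}$. This proves the lower bound.

For the upper bound, note that $f_{i,t}(0)\le\lambda_t$. Telescoping along the clusters containing $i$ gives

$$f_{i,t}(y_i)\le\mu_{\mathcal N,t}+\sum_{k<m}\phi_{C_k(i)}(t).$$

So we may take

$$\nu_t=\frac{\|a\|}{\sqrt N}+\sum_{k<m}\max_{C\in\mathcal P_k}\big[\phi_C(t)-\phi_C(t-T_{k+1})\big].$$

Each $\phi_C$ is nondecreasing. The bracket is therefore at most $\phi_C(H)$, and its sum over $t$ is at most $T_{k+1}\phi_C(H)$. By (4), the squared norm of the $k$th summand, as a sequence in $t$, is at most

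$$T_{k+1}\sum_{C\in\mathcal P_k}\phi_C(H)^2\le\frac{T_{k+1}}{V_k}\|\Phi_k\|^2\le1024\|a\|^2 .$$

The constant term has norm at most $16\|a\|$, again by (4). Hence $\|\nu\|\le(32m+16)\|a\|$. □

Next we bound the load that a worker receives from others. By (3) and Lemma 1, every $i\in C$ satisfies $\eta_{C,s}\le r_s+\min\{z_{i,s},\alpha_i\}$. When round $s$ is replayed at level $k$, worker $i$ therefore receives at most

$$\frac{\gamma}{V_k}\big(r_s+\min\{z_{i,s},\alpha_i\}\big). \tag{5}$$

By (1), such a round satisfies $t-3T_{k+1}<s<t$. By (4), the weights $\gamma/V_k$ in one replay sum to at most $768m\gamma=1/2$. The terms involving $r_s$ contribute at most

$$\bar r_t=\sum_{k=1}^{m-1}\frac{\gamma}{V_k}\sum_{t-3T_{k+1}<s<t}r_s .$$

The sequence $\bar r$ is a combination of shifts of $r$ with total weight at most $1/2$, so

$$\|\bar r\|\le\|r\|/2. \tag{6}$$

Let $h_t=(r_t-\nu_t-\bar r_t)_+$ be the regret not yet accounted for.

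**Lemma 2.** $\|h\|^2\le384\|\alpha\|^2/\gamma$.

***Proof of Lemma* 2.** Fix a worker $i$ and a residue class modulo 64. Let $S$ be the set of rounds $t$ in this class with $h_t>0$ and $j(\mathcal N,t)=i$.

If $s\in S$, then $i=j(C,s)$ for every cluster $C$ containing $i$. Lemma 1 also gives $\eta_{C,s}\ge r_s-\nu_s\ge h_s$. Thus, at whichever level round $s$ is replayed, at least $\gamma h_s$ is removed from $i$, unless the removal is *truncated* because $i$ runs out of load.

We claim that every $t\in S$ satisfies

$$h_t\le2\alpha_i,\qquad \gamma\sum_{s\in S,\ s\le t}h_s\le2\alpha_i+a_i(t). \tag{7}$$

We use induction on $t$. By (1), all earlier members of $S$ occur in the replay for round $t$. Also, $r_t=f_{i,t}(x_{i,t})-f_{i,t}(z_{i,t})>0$, so

$$h_t+\bar r_t\le r_t\le x_{i,t}-z_{i,t}. \tag{8}$$

Suppose first that no removal from $i$ is truncated in this replay. By (5),

$$x_{i,t}\le y_i-\gamma\sum_{s\in S,\ s<t}h_s+\bar r_t+\alpha_i .$$

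Together with (8), this gives $h_t+\gamma\sum_{s\in S,\,s<t}h_s\le a_i+\alpha_i\le2\alpha_i$, which implies (7).

Otherwise, let $s'$ be the last replayed round in which a removal from $i$ is truncated. The load of $i$ is zero immediately after that removal. Using the other entry of the minimum in (5), we obtain

$$x_{i,t}\le-\gamma\sum_{s\in S,\ s'<s<t}h_s+\bar r_t+\max_{s'\le s<t}z_{i,s}.$$

Together with (8), this gives

$$h_t+\gamma\sum_{s\in S,\ s'<s<t}h_s\le a_i(t)-a_i(s').$$

In particular, $h_t\le a_i$. The induction hypothesis gives $\gamma\sum_{s\in S,\,s\le s'}h_s\le2\alpha_i+a_i(s')$. Adding these two inequalities proves (7).

By (7), $\sum_{t\in S}h_t^2\le6\alpha_i^2/\gamma$. Summing over the workers and the 64 classes proves the lemma. □

We now finish the proof of Theorem 1. Since $r\le h+\nu+\bar r$, inequality (6) and the two lemmas give

$$\|r\|\le2\|h\|+2\|\nu\|=O(m^{3/2})\|a\| .$$

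The regret of the phase is at most $\sqrt H\|r\|$, and $H\le256D$. By the triangle inequality, $\|a\|$ is at most the path length over this phase and the preceding one. These lengths sum to at most $2(1+P_T)$ over all phases. Finally, $m=O(\log2D)$. □

**Theorem 2.** *Under Assumptions 1 and 2 with $\kappa<\infty$, on every connected graph and for every $T$, Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le96L(1+P_T)\sum_{k=0}^{m-1}(2k+1)\kappa^k\frac{R_{k+1}}{\sqrt{V_k}}. \tag{9}$$

*Consequently:*

*i) $\rho_\kappa(G)\le K\kappa\log^2(2D)\,e^{2\sqrt{\ln\kappa\,\ln D}}\,\Gamma$ for an absolute constant $K$.*

*ii) If $V(r)\ge cr^d$ for all $r<D$, where $c>0$ and $d>2$, then $\rho_\kappa(G)$ is bounded in terms of $\kappa$, $c$ and $d$ alone.*

*Proof.* Fix $t$, and define

$$E_k=\max_i|q_i^k-z_{i,\tau_k}|,\qquad \epsilon_k=\frac{\|z_{\tau_k}-z_{\tau_{k+1}}\|}{\sqrt{V_k}} .$$

For $C\in\mathcal P_k$, the Cauchy–Schwarz inequality gives

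$$\operatorname{avg}_C|q^{k+1}-z_{\tau_k}|\le E_{k+1}+\epsilon_k .$$

The average cost in Step 2 is therefore within $E_{k+1}+\epsilon_k$ of $\lambda_{\tau_k}$. So is $f_{i,\tau_k}(q_i^k)$, because $\lambda_{\tau_k}$ lies in the range of $f_{i,\tau_k}$. Since $E_m=0$, it follows that for $1\le k<m$,

$$E_k\le\kappa(E_{k+1}+\epsilon_k)\le\sum_{j=k}^{m-1}\kappa^{j-k+1}\epsilon_j .$$

As $w^{k+1}\le q^{k+1}$, we have $w^{k+1}-w^k\le|q^{k+1}-q^k|$. The $k$th average in Step 3 is thus at most

$$E_k+E_{k+1}+\epsilon_k\le2\sum_{j\ge k}\kappa^j\epsilon_j .$$

Moreover, $w_i^1-z_{i,t}\le E_1+\epsilon_0$. Hence

$$r_t\le\max_i(x_{i,t}-z_{i,t})\le\sum_{k=0}^{m-1}(2k+1)\kappa^k\epsilon_k .$$

By (1), a given increment of $z$ lies between $\tau_{k+1}$ and $\tau_k$ for at most $3T_{k+1}$ values of $t$. Summing over $t$ proves (9).

For i), take $R_k=\beta^{k-1}$ with $\beta=\lceil8e^{\sqrt{\ln\kappa\ln D}}\rceil$. Then $R_{k+1}/\sqrt{V_k}\le\beta\Gamma$ for $k<m$. Also $m-2<\ln D/\ln\beta$, so $\kappa^{m-1}\le\kappa e^{\sqrt{\ln\kappa\ln D}}$. The sum in (9) is at most $m^2\kappa^{m-1}\beta\Gamma$, which gives i).

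For ii), take $R_k=8^{(k-1)^2}$. For $k\ge1$, the $k$th term in (9) is at most $c^{-1/2}(2k+1)\kappa^k\,8^{k^2-d(k-1)^2/2}$. These terms are summable because $d>2$. □

## VI. Lower Bounds on Dynamic Regret

**Theorem 3.** *Fix a connected graph $G$ and $P>0$. For all sufficiently large $T$, we have $\mathcal R_\kappa(T,P)\ge\rho LP$ in each of the following cases:*

*i) $\kappa\ge1$ and $\rho=\Gamma/12$.*

*ii) $\kappa\ge\sqrt N$, including $\kappa=\infty$, and $\rho=\sqrt D/34$.*

*iii) $G$ is the $n\times n$ torus, $\kappa\in(1,\infty)$ is fixed, and $\rho=\exp\big((\tfrac12-o(1))\sqrt{\ln\kappa\,\ln N}\big)$ as $N=n^2\to\infty$.*

*These bounds hold with affine costs, against randomized algorithms that know $T$ and $P$.*

*Proof.* In each round, we will overload a worker whose observations are consistent with an optimum that has not moved.

An *attack* of length $H$ consists of a set $A\subset\mathcal N$ with $|A|\le N/2$, targets $u_0,\dots,u_{H-1}\in A$, and positive vectors $\delta_s,e_s\in\mathbb R^A$ for $0\le s<H$. We require:

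- **(a)** $\delta_s/\kappa\le e_s\le\delta_s$.
- **(b)** For $s<t$, the ball $B(u_t,t-s)$ lies in $A$, and $e_s$ is constant on it.

Up to scaling, $\delta_s$ and $e_s$ will be the excess load and the excess cost under the uniform split. With $\delta_{-1}=\delta_H=0$, the gain and the path length of the attack are

$$W=\sum_{t=0}^{H-1}e_{u_t,t},\qquad p=\sum_{s=0}^{H}\|\delta_s-\delta_{s-1}\| .$$

**Lemma 3.** *Given an attack, $\mathcal R_\kappa(T,P)\ge LPW/(3p)$ for all sufficiently large $T$.*

***Proof of Lemma* 3.** Let $L=1$ and $\varepsilon=P/(\sqrt2Mp)$, where the integer $M$ is large enough that $\varepsilon\delta_{i,s}\le1/N$ throughout. Put $\sigma_{i,s}=e_{i,s}/\delta_{i,s}$ on $A$, and $\sigma_{i,s}=1$ elsewhere. We use two kinds of epochs, each of $H$ rounds.

In a *real* epoch, $z_{i,s}=1/N-\varepsilon\delta_{i,s}$ on $A$, and the other workers share the remainder equally. The costs are

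$$f_{i,s}(x)=1+\sigma_{i,s}(x-z_{i,s}).$$

Because $|A|\le N/2$, each change of $z$ outside $A$ has norm at most that of the change on $A$. A real epoch thus adds at most $\sqrt2\varepsilon p=P/M$ to the path length, including the moves from and to the uniform split.

In *decoy $t$*, where $0\le t<H$, every worker has

$$f_{i,s}(x)=\begin{cases}1+\varepsilon e_{u_t,s}+\sigma_{i,s}(x-1/N),&s<t,\\ 1+x-1/N,&s\ge t.\end{cases}$$

The optimum remains uniform. Both kinds of epochs satisfy Assumptions 1 and 2.

Independently for each epoch, choose the real epoch with probability $\pi=1/(1+NH)$ and each decoy with probability $N\pi$. Stop after $M$ real epochs or after $M/\pi$ epochs, whichever comes first. Use identical costs thereafter. Then $P_T\le P$ always.

Condition on the earlier epochs and on the algorithm's randomness. By (b), worker $u_t$ has the same information at time $t$ in the real epoch and in decoy $t$. It therefore chooses the same load in both. Let $\xi=(1/N-x_{u_t,t})_+$.

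In the real epoch, the regret at time $t$ is at least $\varepsilon e_{u_t,t}-\xi$. In the decoy, some worker has load at least $(1+\xi)/N$, so the regret is at least $\xi/N$. Regret is never negative, so its expectation at time $t$ is at least

$$\pi(\varepsilon e_{u_t,t}-\xi)+N\pi\cdot\xi/N=\pi\varepsilon e_{u_t,t}.$$

The total expected regret is therefore at least $\varepsilon W$ times the expected number of real epochs. That number is distributed as $\min\{X,M\}$, where $X$ is binomial with mean $M$. We have

$$\mathbb E\min\{X,M\}=M-\tfrac12\mathbb E|X-M|\ge M-\tfrac12\sqrt M\ge M/2 .$$

The expected regret is thus at least $PW/(2\sqrt2p)$, and some fixed cost sequence attains this. □

*Case i).* Let $r$ attain the maximum defining $\Gamma$, and put $r'=\lfloor r/2\rfloor$. Since $2r'<D$, the graph contains two disjoint balls of radius $r'$. A smallest such ball $A=B(u,r')$ therefore has at most $N/2$ members. Take $H=r'+1$, $u_t=u$, and $\delta_s=e_s=\mathbf 1$. Then

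$$\frac Wp=\frac{r'+1}{2\sqrt{V(r')}}\ge\frac\Gamma4,$$

and Lemma 3 applies.

*A nested attack.* For the other cases, we prepare many overloads at once, which is cheap in Euclidean path length. We conceal them with small slopes and expose them one at a time, moving faster than messages travel.

Fix a finite $\kappa$ and positive integers $b,J$, and let $H=b^J$. On a sufficiently long shortest path of $G$, place $u_t$ at position

$$\psi(t)=3\sum_{j=0}^{J-1}b^j\lfloor t/b^j\rfloor .$$

For $0\le j\le J$, divide the $H$ rounds into consecutive *$j$-blocks* of length $b^j$. Let $I_j(s)$ be the $j$-block containing $s$. The region of a $j$-block $I$ is

$$A(I)=\bigcup_{t\in I}B(u_t,b^j-1).$$

For $j\ge1$, let $A^-(I)$ be the union of the regions of the $(j-1)$-blocks in $I$. Let $A$ be the region of the single $J$-block, and let $v_j$ be the largest size of a region at level $j$. For every $s$, the sets are nested:

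$$A=A(I_J(s))\supseteq A^-(I_J(s))\supseteq A(I_{J-1}(s))\supseteq\dots\supseteq A(I_0(s))=\{u_s\}.$$

For $i\in A$, set $e_{i,s}=\kappa^{-j}$, where $j$ is the least level with $i\in A(I_j(s))$. Also set

$$\delta_s=\kappa^{-J}\mathbf 1_A+\sum_{j=0}^{J-1}(\kappa^{-j}-\kappa^{-j-1})\mathbf 1_{A^-(I_{j+1}(s))}. \tag{10}$$

By the nesting, each $\delta_{i,s}$ equals $e_{i,s}$ or $\kappa e_{i,s}$. Thus (a) holds.

To check (b), let $s<t$, and let $j$ be the least level at which they share a block. Since $t-s<b^j$, we have $B(u_t,t-s)\subseteq A(I_j(s))$. Suppose that $t$ lies $q\ge1$ blocks after $s$ at level $j-1$. Then $\psi(t)-\psi(t')\ge3qb^{j-1}$ for every $t'\in I_{j-1}(s)$. The distance from $u_t$ to $A(I_{j-1}(s))$ therefore exceeds

$$(3q-1)b^{j-1}\ge(q+1)b^{j-1}>t-s .$$

So $e_s=\kappa^{-j}$ throughout $B(u_t,t-s)$, as required.

The gain is $W=H$. In (10), each of the $H/b^{j+1}$ blocks at level $j+1$ switches one indicator on and off. This contributes at most $2\kappa^{-j}\sqrt{bv_j}$ to $p$. Hence

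$$\frac pW\le\frac{2\sqrt{v_J}}{\kappa^Jb^J}+\frac2{\sqrt b}\sum_{j=0}^{J-1}\frac{\sqrt{v_j}}{\kappa^jb^j}. \tag{11}$$

It remains to choose parameters with $|A|\le N/2$.

*Case ii).* It suffices to treat $\kappa=\sqrt N$. Take $J=1$ and $b=\lceil D/8\rceil$. The balls of radius $4(b-1)$ around the two ends of a diameter are disjoint. Start the path at the end with the smaller ball. That ball contains $A$, so $|A|\le N/2$. Since $v_0=1$ and $v_1\le N$, inequality (11) gives $p/W\le4/\sqrt b$. Lemma 3 yields the coefficient $\sqrt b/12\ge\sqrt D/34$.

*Case iii).* For large $n$, take

$$J=\Big\lceil\sqrt{\ln n/(2\ln\kappa)}\Big\rceil,\qquad b=\big\lfloor(n/(6J))^{1/J}\big\rfloor .$$

All positions are at most $3Jb^J\le n/2$, so they fit on a shortest path along one axis. The targets of a $j$-block span at most $3jb^j$ positions. Its region therefore fits in a rectangle with sides $5Jb^j$ and $2b^j$. Thus $v_j\le10Jb^{2j}$, and $|A|\le N/2$. By (11),

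$$p/W\le2\sqrt{10J}\,\big(\kappa^{-J}+J/\sqrt b\big).$$

Both $J\ln\kappa$ and $\frac12\ln b$ equal $(\frac12+o(1))\sqrt{\ln\kappa\ln N}$. Lemma 3 completes the proof. □

Theorems 1 and 3 give, for every connected graph,

$$\sqrt D/34\le\rho_\infty(G)\le O\big(\sqrt D\log^{3/2}(2D)\big).$$

On a torus of fixed dimension $d$ with equal side lengths, $D=\Theta(N^{1/d})$ and $V(r)=\Theta((r+1)^d)$ for $r\le D$. Substituting these values gives the table in Section I. In particular, for $d=2$ and fixed $\kappa\in(1,\infty)$,

$$\big(\tfrac12-o(1)\big)\sqrt{\ln\kappa\ln N}\le\ln\rho_\kappa(G)\le\big(\sqrt2+o(1)\big)\sqrt{\ln\kappa\ln N},$$

whereas Theorem 2 gives $\rho_1(G)=O(\log^2N)$.

## VII. Conclusion

For strictly increasing Lipschitz costs with balanced optima, the price of locality is the square root of the diameter on every connected graph, up to a factor $O(\log^{3/2}(2D))$. When slopes are comparable, ball growth can lower the price, and dimension two is critical.

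The logarithmic gap and the constant in the two-dimensional exponent remain open. Our lower bounds concern long horizons, and our upper bounds do not cover unbalanced optima or limited link bandwidth. We have not optimized the constants or evaluated the algorithms experimentally.
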